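# Bayesian Machine Learning Markets with Replication-Robust Shapley Payments: Existence and Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which measures of model quality the revenue of a collaborative machine learning market can be divided so that no party profits from replication. Our setting is Bayesian: datasets are independent given the true hypothesis, payments may be negative, and robustness is measured in expectation. An attacker may open any number of identities and fill them with copies, fragments or synthetic data.

We show that the unmodified Shapley value is robust to all such attacks when the gain function is a proper score with *constant returns* to data. Such gains exist for general Bayesian models under integrability conditions, and they pay each honest party for its Kullback–Leibler (KL) or Fisher information. They give exactly balanced markets whenever the gain can be estimated without bias from hidden validation data, as in linear regression.

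We prove a converse for finite hypothesis spaces, when payments depend on data through its likelihood and must be robust for all data sources. The Shapley value is robust only for the KL family of gains. Moreover, a balanced, symmetric rule that pays nothing for empty datasets, and is measurable and locally bounded, can be robust only if the expected gain is superadditive. Hence no such rule robustly divides a nonzero bounded gain, such as the improvement in accuracy.

## 1 Introduction

Parties that pool their data usually obtain a better model than any of them could train alone. A market can encourage pooling by dividing its revenue according to each party's contribution, and the standard division is the Shapley value. However, a dataset can be copied, cut into pieces or used to generate synthetic records, and each result can enter the market under a new name.

Ohrimenko, Tople and Tschiatschek (2019) proposed to keep the Shapley value and obtain robustness through the characteristic function. They analyze one exact replica, assuming that the model's gain is supermodular and unaffected by duplicates. Learning curves usually show the opposite of supermodularity, namely diminishing returns. Later approaches give up budget balance (Han et al. 2020), need evidence linking an attacker's submissions (Burnat and Davidson 2026), or assume that each party submits only once (Sim et al. 2026). A basic question remains: *for which gain functions can the whole gain be divided so that extra identities never pay?*

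We study this question in a Bayesian model. The key idea is to protect the honest parties instead of detecting the replicas. Suppose that a fresh dataset raises the expected gain by the same amount whatever it is added to, even if that is fabricated data. Then no attack can change an honest party's expected Shapley value. Since Shapley values sum to the total gain, the attacker receives, in expectation, exactly the gain of its own combined submission. If the gain is a proper score, the attacker's true data maximizes this amount.

Our contributions are the following.

1. *Robust Shapley payments.* We exhibit two families of gains for which the Shapley value withstands every multi-identity attack in expectation (Theorem 1). The payments have closed forms.
2. *A balanced marketplace.* The guarantee extends to a market in which each party buys a model for its own task and sells its data (Theorem 2). For several model classes, finite validation samples suffice (Proposition 1).
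3. *Necessity for all division rules.* For finite hypothesis spaces and arbitrary data sources, robustness forces superadditive expected gains (Theorem 3). Among gains without increasing returns, exactly the members of our first family can be divided robustly, and the expected payments are then unique.
4. *Characterization for the Shapley value.* In the same setting, and with no assumption on returns, the Shapley value is robust if and only if the gain belongs to that family (Theorem 4).

Thus the assumption of increasing returns made by Ohrimenko et al. has a necessary counterpart, and the boundary case of constant returns can be achieved.

The guarantee has costs. It assumes a common prior and conditionally independent data. Realized payments can be negative and have no uniform lower bound. Expected revenue grows linearly with the amount of data, and Theorem 3 shows that in its setting slower growth is impossible.

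## 2 Background and Notation

**Bayesian Models and Evaluation.** A hypothesis $\theta\in\Theta$ is drawn from a prior $\pi$. A *source* $A$ is a family $(P_\theta)$ of mutually absolutely continuous distributions over datasets. Parties may have different sources, and their datasets are independent given $\theta$.

We identify a dataset with its likelihood function $y:\Theta\to(0,\infty)$, which is defined up to a constant factor. The empty dataset is $\mathbf 1$, pooling is pointwise multiplication, and the posterior is $q_y(d\theta)\propto y(\theta)\pi(d\theta)$. We write $AB$ for the source that pools independent draws from $A$ and $B$. If $Y$ is drawn from $A$, then
$$
\mathbb E_\theta\,\frac{Y(\eta)}{Y(\theta)}=1,\qquad \mathbb E_\theta\log\frac{Y(\theta)}{Y(\eta)}=\mathrm{KL}(P_\theta\|P_\eta). \tag{1}
$$
When $\Theta$ or the set of possible datasets is infinite, we assume that the integrals we write converge absolutely.

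A *gain function* $G(y,\theta)$ measures the improvement that $y$ brings to the learned model when $\theta$ is true. It is unchanged by rescaling $y$, and $G(\mathbf 1,\theta)=0$. One example is the expected validation accuracy of the Bayes classifier, minus its accuracy without data. The *expected gain* of a source is $U(A)=\mathbb E\,G(Y,\theta)$, with $\theta\sim\pi$ and $Y$ drawn from $A$.

**Properties of $G$.** Our markets use gains with two properties.

(i) *Properness:* $\mathbb E_{\theta\sim q_y}G(y',\theta)\le \mathbb E_{\theta\sim q_y}G(y,\theta)$ for all $y,y'$.

(ii) *Constant returns:* for each source $A$ and each $\theta$ there is a number $K_\theta(A)$ such that
$$\mathbb E_\theta\, G(yY,\theta)=G(y,\theta)+K_\theta(A)\quad\text{for every }y.$$

In (ii), the dataset $y$ need not be plausible under $\theta$.

**Shapley Values.** For a game $v$ on a set $N$ of $n$ identities, with $v(\emptyset)=0$,
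$$
\psi_j(v)=\sum_{S\subseteq N\setminus\{j\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(v(S\cup\{j\})-v(S)\big).
$$
The weights sum to one, and $\sum_j\psi_j(v)=v(N)$ (Shapley 1953). We write $y_S=\prod_{j\in S}y_j$.

## 3 A Collaborative Marketplace

Identities submit datasets, the market trains a model on the pooled data, and a buyer pays for the resulting gain. The market does not know who controls which identity.

**Definition 1 (Division rule).** A *division rule* for $G$ assigns real payments $p_j(y_1,\dots,y_n;\theta)$ to every finite list of submissions and satisfies:

- *Balance:* $\sum_jp_j=G(y_1\cdots y_n,\theta)$.
- *Symmetry:* permuting the submissions permutes the payments.
- *Zero element:* $p_j=0$ if $y_j=\mathbf 1$.

A rule that uses hidden validation data or randomization is represented by its expected payments given $\theta$ and the submissions. Section 4.3 goes in the other direction and implements our rules from validation data. The *Shapley rule* pays $\psi_j(v)$ for the game $v(S)=G(y_S,\theta)$, and it is a division rule.

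**Robustness to replication.** An attacker sees its own data $y$ and then submits any list of datasets. It does not see the validation data or the honest parties' data.

**Condition 1.** A division rule is *robust to replication* if, for all $m\ge0$ and $k\ge1$, all sources $B_1,\dots,B_m$ and all datasets $y,y_1,\dots,y_k$,
$$
\mathbb E\sum_{j=1}^kp_j(y_1,\dots,y_k,Z_1,\dots,Z_m;\theta)\ \le\ \mathbb E\,p_1(y,Z_1,\dots,Z_m;\theta).
$$
Here $\theta\sim q_y$ and, given $\theta$, the $Z_l$ are independent draws from the $B_l$.

The list $y_1,\dots,y_k$ is unrestricted, so the condition covers copying, splitting, withholding, perturbing and synthesizing data. The case $k=1$ is truthfulness.

## 4 Market Instantiations

### 4.1 Single Validation Task

**Characteristic Function.** We use $v(S)=G(y_S,\theta)$ with one of two gains.

The *pairwise gain* is defined for any $\Theta$. The task is a bounded measurable weight $b(\theta,\eta)\ge0$, which expresses how much the buyer cares about rejecting $\eta$ when $\theta$ is true:
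$$
G_b(y,\theta)=\int\Big[b(\theta,\eta)\log\frac{y(\theta)}{y(\eta)}+b(\eta,\theta)\Big(1-\frac{y(\eta)}{y(\theta)}\Big)\Big]\pi(d\eta). \tag{2}
$$

The *local gain* is defined for $\Theta=\mathbb R^d$ with a Gaussian prior. The task is a positive semidefinite matrix $H$ that weights directions in parameter space. With $\ell=\log y$ and derivatives taken at $\theta$,
$$
G_H(y,\theta)=-\operatorname{tr}(H\nabla^2\ell)-\tfrac12\nabla\ell^\top H\nabla\ell-\nabla\ell^\top H\nabla\log\pi. \tag{3}
$$
This is the improvement of the posterior over the prior in the score of Hyvärinen (2005). For this gain we make two regularity assumptions, both of which hold for linear and logistic regression with fixed designs:

- Every submitted $\ell$ is $C^2$ and bounded above, and its first two derivatives grow at most polynomially.
- Sources satisfy $\mathbb E_\theta\nabla\ell=0$ and $-\mathbb E_\theta\nabla^2\ell=\mathbb E_\theta\nabla\ell\nabla\ell^\top=J_\theta(A)$, the Fisher information.

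Both gains are proper and have constant returns (Lemma 1), with
$$
K_\theta(A)=\int b(\theta,\eta)\,\mathrm{KL}(P_\theta\|P_\eta)\,\pi(d\eta)
\qquad\text{and}\qquad
K_\theta(A)=\tfrac12\operatorname{tr}\big(HJ_\theta(A)\big), \tag{4}
$$
respectively.

**Payment Division.** The Shapley value is the expected marginal contribution to a set that contains each other identity independently with probability $t$, averaged over $t\in[0,1]$ (Owen 1972). With $\rho_l=y_l(\eta)/y_l(\theta)$, this gives for the pairwise gain
$$
\psi_j=\int\Big[-b(\theta,\eta)\log\rho_j+b(\eta,\theta)(1-\rho_j)\int_0^1\prod_{l\ne j}(1-t+t\rho_l)\,dt\Big]\pi(d\eta).
$$
For the local gain it gives
$$
\psi_j=-\operatorname{tr}(H\nabla^2\ell_j)-\nabla\ell_j^\top H\Big(\nabla\log\pi+\tfrac12\sum_l\nabla\ell_l\Big).
$$
Neither formula enumerates coalitions or requires knowledge of the sources. The second shows how copies are penalized: at the true $\theta$, the gradients of independent honest datasets are uncorrelated, whereas those of copies are aligned.

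**Robustness to replication.** Our proof first shows that every marginal contribution of an honest party has the same expectation (Lemma 2). It then uses balance to compute what is left for the attacker. Details are in Appendix A.

**Theorem 1.** *Let $G$ be proper and have constant returns, for example $G=G_b$ or $G=G_H$. The Shapley rule has the following properties.*

*(a) Given $\theta$, an honest party with source $A$ receives $K_\theta(A)$ in expectation, whatever the other identities submit, provided their submissions are independent of its data given $\theta$.*

*(b) Given $\theta$, an attacker that submits $y_1,\dots,y_k$ against any honest parties receives $G(y_1\cdots y_k,\theta)$ in total, in expectation.*

*(c) The rule is robust to replication.*

By (b), parties also gain nothing by pooling their data and colluding. For $b>0$ or $H\succ0$, every attack that changes the posterior strictly loses (Lemma 1). For example, under the local gain, entering $k$ exact copies multiplies a party's expected payment by $k(2-k)$. One replica cancels the payment, and two replicas turn it into a loss.

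### 4.2 Multiple Validation Tasks

As in Ohrimenko et al. (2019), we now let every identity both buy and sell.

**Characteristic Function.** Identity $j$ submits a dataset $y_j$ and a task, which is a gain $G^j$ of the form (2) or (3). Write $K^j_\theta\ge0$ for the corresponding rate in (4). The value of a set $S\subseteq N\setminus\{j\}$ to $j$ is
$$
v_j(S)=G^j(y_jy_S,\theta)-G^j(y_j,\theta).
$$

**Payment division and properties.** Identity $j$ receives the pooled model and pays its improvement $a_j=v_j(N\setminus\{j\})$. This fee is divided among the other identities by the Shapley value of $v_j$. Identity $i$ therefore earns $r_i=\sum_{j\ne i}\psi_i(v_j)$, and its net transfer is $r_i-a_i$.

**Theorem 2.** *In this market the net transfers sum to zero for every outcome. If all parties are honest and have sources $A_i$, then*
$$
\mathbb E_\theta\, r_i=\sum_{j\ne i}K^j_\theta(A_i),\qquad \mathbb E_\theta\, a_i=\sum_{j\ne i}K^i_\theta(A_j).
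$$
*Suppose that a party faces honest parties and keeps its task on at least one identity. Given its data, it cannot increase its expected net transfer by altering its dataset or by adding identities with arbitrary datasets and tasks.*

An honest party's improvement plus its net transfer equals $r_i$, which has nonnegative expectation. The theorem does not address whether a party would prefer to misstate its own task.

### 4.3 Payments from Validation Data

The market does not observe $\theta$. Since the Shapley value is linear, it is enough to replace each $G(y_S,\theta)$ by an unbiased estimate. Expected payments are then unchanged, and the payments sum exactly to the estimated gain.

**Proposition 1.** *Let the validation data be hidden, and independent of the parties' data given $\theta$. Unbiased estimates of all coalition values exist in each of the following cases.*

*(a) $\Theta$ is finite, and the market has $|\Theta|-1$ i.i.d. validation points whose distribution identifies $\theta$.*

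*(b) The gain is local, the model is Gaussian linear regression with known noise variance, and the validation design has rank $d$.*

*(c) $\Theta$ is a compact metric space, each $G(y,\cdot)$ is continuous, and $\theta$ has a uniformly consistent estimator from a stream of validation points. The number of points used is then random and almost surely finite.*

## 5 Which Gains Can Be Divided Robustly?

The gains above are unbounded, and a market designer might prefer to pay for accuracy. We now show that neither the Shapley value nor any other division rule permits this.

In this section $\Theta$ is finite and $\pi$ has full support. Every positive vector is an admissible dataset, and Condition 1 ranges over all sources with finitely many outcomes. We make no continuity assumption on $G$ or on the payments.

**Theorem 3.** *Suppose that $G$ has a division rule that is Borel measurable, locally bounded and robust to replication.*

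*(a) For all sources $A$ and $B$, we have $U(AB)\ge U(A)+U(B)$.*

*(b) If also $U(AB)\le U(A)+U(B)$ for all $A$ and $B$, then $G=G_b$ for some $b\ge0$. In that case, when all parties are honest, the rule pays a party with source $A$ exactly $U(A)$ in expectation over $\theta\sim\pi$ and all the data.*

Together with Theorem 1, this settles the question for all gains without increasing returns.

Our proof has three steps (Appendix B). First, truthfulness and balance nearly determine the rule in a market with two identities: apart from a term that later cancels, expected payments must be Shapley values. Second, in a market with three honest parties, any two of them could be one party that has split its data. Adding the three resulting inequalities shows that third-order interactions are nonpositive. Third, since data never lowers the expected gain, this forces second-order interactions to be nonnegative.

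**Corollary 1.** *Under the hypothesis of Theorem 3, if $U(A^k)=o(k)$ for every source $A$, then $G\equiv0$.*

The corollary covers every bounded gain. It also covers the validation log-likelihood used by Sim et al. (2026), whose expectation is a mutual information and is at most $\log|\Theta|$.

A bounded participation fee does not remove the obstruction. Suppose that the payment of each buyer without data is divided among the data holders by a rule that is not robust. The profit from an attack then grows linearly with the number of such buyers, and it eventually exceeds any fixed fee.

For the Shapley rule, the assumption on returns can be dropped.

**Theorem 4.** *Let $G$ be any gain function. The Shapley rule for $G$ is robust to replication if and only if $G=G_b$ for some $b\ge0$.*

The necessity proof uses only one honest party and an attacker with two identities.

## 6 Related Work

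**Replication in data markets.** Agarwal, Dahleh and Sarkar (2019) identified the replication problem and showed that it conflicts with balance when sellers are anonymous. Ohrimenko et al. (2019) introduced the collaborative market that we follow. Han et al. (2020) show that exact replication pays under the Shapley value in submodular games, and they characterize the robust semivalues. Burnat and Davidson (2026) show that Shapley payments cannot be false-name-proof on all monotone games, and they obtain guarantees by clustering submissions using similarity or provenance.

These works require robustness in each realized game. Theorem 1 avoids their negative results by taking expectations over unseen data and by choosing the gain. Theorem 3 shows that expectations alone are not enough, even when penalties are unrestricted.

**Truthful data elicitation.** Chen, Shen and Zheng (2020) elicit datasets by peer prediction. Conitzer (2009) connects scoring rules with the Shapley value of information. Closest to our model, Sim et al. (2026) prove that semivalues of the validation log-likelihood are truthful for Bayesian models. They explicitly exclude multiple identities. Theorem 1 removes that restriction by changing the score, and Corollary 1 shows that a change is needed. The wagering mechanisms of Lambert et al. (2008) are balanced, truthful and Sybil-proof, but they score separate forecasts instead of dividing the value of pooled data.

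**Additive measures of information.** The scores we use are known. Pomatto, Strack and Tamuz (2023) axiomatize weighted sums of KL divergences as the information costs with constant marginal cost, and the expression in (2) appears in their optimality conditions. Bloedel and Zhong (2020) single out the uniformly posterior-separable version, called total information. Lemma 6 is a form of their characterization, for which we give a direct proof. The local gain comes from Hyvärinen (2005). To our knowledge, the connection of these scores to replication is new, as is the derivation of constant returns from robustness.

Our proofs also use the convex representation of proper scores (Savage 1971), an envelope argument in the style of Holmström (1979), and the debiasing method of Rhee and Glynn (2015).

## 7 Future Work

*Correlated data:* Theorem 1 does not cover honest parties whose records overlap. *Restricted sources:* our converse requires robustness for all sources, and a market that only admits one family of sources may allow other gains. *Deposits:* the pairwise gain has a heavy lower tail, and it would be useful to know how much robustness survives a cap on losses. *Increasing returns:* we have not classified the superadditive gains that rules other than Shapley's can divide robustly.

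## Appendix A. Market Instantiations: Proof Details

**Lemma 1.** *The gains $G_b$ and $G_H$ have constant returns with the rates (4). They are proper, and more precisely*
$$
\mathbb E_{q_y}[G_b(y,\theta)-G_b(y',\theta)]=\iint b(\theta,\eta)\,(\rho-1-\log\rho)\,q_y(d\theta)\,\pi(d\eta),\qquad \rho=\frac{y'(\theta)y(\eta)}{y'(\eta)y(\theta)},
$$
$$
\mathbb E_{q_y}[G_H(y,\theta)-G_H(y',\theta)]=\tfrac12\,\mathbb E_{q_y}\big[(\nabla\ell-\nabla\ell')^\top H(\nabla\ell-\nabla\ell')\big].
$$

*Proof.* Substitute $yY$ for $y$ in (2) and take expectations given $\theta$. By (1), the logarithm increases by $\mathrm{KL}(P_\theta\|P_\eta)$ and the ratio is unchanged. This proves constant returns for $G_b$.

For properness, scale $y$ so that $\int y\,d\pi=1$. Exchanging $\theta$ and $\eta$ in the second term of (2) gives
$$
\mathbb E_{q_y}G_b(y',\theta)=\iint b(\theta,\eta)\Big[y(\theta)\log\frac{y'(\theta)}{y'(\eta)}+y(\eta)-y(\eta)\frac{y'(\theta)}{y'(\eta)}\Big]\pi(d\theta)\pi(d\eta).
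$$
Subtracting this from its value at $y'=y$ gives the first formula, whose integrand is nonnegative.

For the local gain, let $\lambda=\log Y$. Then
$$
G_H(yY,\theta)-G_H(y,\theta)=-\operatorname{tr}(H\nabla^2\lambda)-\tfrac12\nabla\lambda^\top H\nabla\lambda-\nabla\lambda^\top H(\nabla\ell+\nabla\log\pi).
$$
Given $\theta$, the three terms have means $\operatorname{tr}(HJ_\theta)$, $-\frac12\operatorname{tr}(HJ_\theta)$ and $0$. This proves constant returns.

The posterior has Gaussian tails and the derivatives grow polynomially, so we may integrate by parts:
$$-\mathbb E_{q_y}\operatorname{tr}(H\nabla^2\ell')=\mathbb E_{q_y}\big[\nabla\ell'^\top H(\nabla\ell+\nabla\log\pi)\big].$$
Hence $\mathbb E_{q_y}G_H(y',\theta)=\mathbb E_{q_y}[\nabla\ell'^\top H\nabla\ell-\frac12\nabla\ell'^\top H\nabla\ell']$. Completing the square gives the second formula. ∎

**Lemma 2.** *Let $G$ have constant returns, and let $v(S)=G(y_0y_S,\theta)-G(y_0,\theta)$. Suppose that identity $j$ submits a draw $Y$ from $A$ that is independent, given $\theta$, of $y_0$ and the other submissions taken together. Then $\mathbb E_\theta\,\psi_j(v)=K_\theta(A)$.*

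*Proof.* Condition on $\theta$, $y_0$ and the other submissions. By property (ii), each marginal contribution $G(y_0y_SY,\theta)-G(y_0y_S,\theta)$ has mean $K_\theta(A)$. The Shapley value is a weighted average of these contributions. ∎

**Proof of Theorem 1.** Part (a) is Lemma 2 with $y_0=\mathbf 1$.

For (b), put $y'=y_1\cdots y_k$, and let the honest parties have sources $B_1,\dots,B_m$. Applying (ii) $m$ times shows that the total payment has mean $G(y',\theta)+\sum_lK_\theta(B_l)$ given $\theta$. By (a), the honest parties receive $\sum_lK_\theta(B_l)$. By balance, the attacker receives $G(y',\theta)$.

For (c), average over $\theta\sim q_y$. The two sides of Condition 1 become $\mathbb E_{q_y}G(y',\theta)$ and $\mathbb E_{q_y}G(y,\theta)$, and properness compares them. ∎

**Proof of Theorem 2.** Each fee is distributed in full, so the net transfers sum to zero. The formulas for honest parties follow from Lemma 2.

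Let a party control the identities in $C$, whose submissions have product $y'$. Let $D$ be the set of honest identities, and condition on $\theta$. Transfers within $C$ cancel.

For $j\in D$, property (ii) shows that $a_j$ has mean $G^j(y',\theta)+\sum_{l\in D\setminus\{j\}}K^j_\theta(A_l)$. By Lemma 2, the other honest identities receive the second term, so $C$ receives the first. For $c\in C$, Lemma 2 shows that each $l\in D$ receives $K^c_\theta(A_l)$ from the fee $a_c$. The expected net transfer to $C$ is therefore
$$
\sum_{j\in D}G^j(y',\theta)-\sum_{c\in C}\sum_{l\in D}K^c_\theta(A_l).
$$
Average over $\theta\sim q_y$, where $y$ is the party's true data. By properness, the first sum is maximized at $y'=y$. The second sum has nonnegative terms and includes those of the party's own task, so it is minimized by using that identity alone. ∎

**Proof of Proposition 1.** We must estimate finitely many known functions $\gamma(\theta)$, namely the coalition values.

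(a) For $\eta\ne\theta$, some event has different probabilities under $\theta$ and $\eta$. An affine function of its indicator has mean $1$ under $\theta$ and mean $0$ under $\eta$. Multiply these statistics over all $\eta\neq\theta$, using a different validation point for each. The product $w_\theta$ has mean $1$ under $\theta$ and mean $0$ under every other hypothesis. Use the estimate $\sum_\theta w_\theta\gamma(\theta)$.

(b) Here $\ell$ and $\log\pi$ are quadratic, so $\gamma$ is a polynomial of degree at most two. The least-squares estimate $\hat\theta$ from the validation set has mean $\theta$ and a known covariance $\Sigma$. Use $\gamma(\hat\theta)-\frac12\operatorname{tr}(\Sigma\nabla^2\gamma)$.

(c) Each $\gamma$ is bounded and uniformly continuous. We can therefore choose sample sizes $n_0<n_1<\cdots$ such that $\sup_\theta\mathbb E_\theta|\gamma(\hat\theta_{n_k})-\gamma(\theta)|\le2^{-k}$ for all the functions $\gamma$. Put $\Delta_0=\gamma(\hat\theta_{n_0})$ and $\Delta_k=\gamma(\hat\theta_{n_k})-\gamma(\hat\theta_{n_{k-1}})$. Draw $T$ independently with $\Pr(T\ge k)=2^{-k}$, and use $\sum_{k=0}^{T}2^k\Delta_k$. Its expected absolute value is at most $\sum_k\mathbb E_\theta|\Delta_k|\le|\gamma(\theta)|+4$, and its mean telescopes to $\gamma(\theta)$.

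In all three cases the same linear estimator is applied to every coalition, so symmetry and the zero-element property are preserved. ∎

## Appendix B. Necessity: Proof Details

We first express sources algebraically. Lemmas 3–5 then analyze markets with at most three identities, and Lemma 6 identifies the gains whose expectation is additive.

**Notation.** Let $\mathcal P=(0,\infty)^\Theta$. Let $\mathcal R$ be the commutative algebra of finite formal sums $\sum_ic_i[y_i]$, with $c_i\in\mathbb R$, $y_i\in\mathcal P$, product $[y][z]=[yz]$ and unit $1=[\mathbf 1]$. The map $\sum_ic_i[y_i]\mapsto\sum_ic_iy_i$ is an algebra homomorphism to $\mathbb R^\Theta$. Its kernel is an ideal, which we call $I$.

A source with finitely many outcomes is an element $A=\sum_ic_i[y_i]$ with $c_i\ge0$ and $\sum_ic_iy_i=\mathbf 1$. It produces $y_i$ with probability $c_iy_i(\theta)$. Pooling sources is multiplication in $\mathcal R$, and $A-1\in I$.

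Every $f\in I$ equals $c(A-A')$ for some $c>0$ and sources $A,A'$. To see this, write $f=f^+-f^-$ with nonnegative coefficients. Both parts have the same image $\mu\in\mathbb R^\Theta$. Take $c>\max_\theta\mu(\theta)$, and put $A=f^+/c+[\mathbf 1-\mu/c]$ and $A'=f^-/c+[\mathbf 1-\mu/c]$. In particular, the elements $A-1$ span $I$.

For a division rule, define
$$
W(y)=\sum_\theta\pi_\theta\,y(\theta)\,G(y,\theta),\qquad V(y,z)=\sum_\theta\pi_\theta\,y(\theta)z(\theta)\,p_1(y,z;\theta).
$$
Both are positively homogeneous in each argument. Extend $W$ linearly and $V$ bilinearly to $\mathcal R$. Then $W(A)=U(A)$, and $V(A,B)$ is the expected payment to $A$ in an honest market with sources $A$ and $B$. Definition 1 gives, for all $f,g\in\mathcal R$,
$$
V(f,g)+V(g,f)=W(fg),\qquad V(1,g)=0,\qquad V(f,1)=W(f),\qquad W(1)=0. \tag{5}
$$

**Lemma 3.** *Suppose that the rule is robust, and let $B=\sum_jc_j[z_j]$ be a source.*

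*(a) $W$ is convex and nonnegative on $\mathcal P$, with subgradient $(\pi_\theta G(y,\theta))_\theta$ at $y$.*

*(b) $V(\cdot,B)$ is convex and nonnegative on $\mathcal P$, with subgradient $\big(\pi_\theta\sum_jc_jz_j(\theta)p_1(y,z_j;\theta)\big)_\theta$ at $y$.*

*(c) $W(AB)\ge W(A)$ for every source $A$.*

*Proof.* Condition 1 with $k=1$ and $m=0$ says that $W(y)=\max_{y'}\sum_\theta\pi_\theta y(\theta)G(y',\theta)$, with the maximum attained at $y'=y$. Thus $W$ is a maximum of linear functions and has the stated subgradient. The choice $y'=\mathbf 1$ gives $W\ge0$. The same argument with $m=1$ proves (b).

For (c), a convex homogeneous function is sublinear, so $\sum_jc_jW(yz_j)\ge W(y\sum_jc_jz_j)=W(y)$. Sum this over the outcomes of $A$. ∎

**Lemma 4.** *Suppose that the rule is robust, Borel measurable and locally bounded. Then for all $f,g,h\in I$,*
$$
V(fg,h)=V(h,fg)=\tfrac12W(fgh).
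$$

*Proof.* We first show that
$$
V(wf,g)=V(f,wg)\qquad\text{for all } f,g\in I,\ w\in\mathcal R. \tag{6}
$$
Write $f=\sum_ic_i[y_i]$ and $g=\sum_jd_j[z_j]$. For $s,t\in\mathbb R^\Theta$, with exponentials taken coordinatewise, put
$$
\Phi(s,t)=V([e^s]f,[e^t]g),\qquad
\Pi_\theta(s,t)=\pi_\theta\, e^{s_\theta+t_\theta}\sum_{i,j}c_id_j\,y_i(\theta)z_j(\theta)\,p_1(e^sy_i,e^tz_j;\theta).
$$

Fix $t$. Since $[e^t]g\in I$ is a multiple of a difference of sources, Lemma 3(b) shows that $V(\cdot,[e^t]g)$ is a difference of convex functions. A finite convex function is locally Lipschitz, and almost everywhere its gradient is its only subgradient. By the chain rule, $\Phi(\cdot,t)$ is locally Lipschitz and $\partial\Phi/\partial s_\theta=\Pi_\theta$ for almost every $s$.

Now fix $s$. By (5),
$$\Phi(s,t)=W([e^{s+t}]fg)-V([e^t]g,[e^s]f).$$
By Lemma 3(a) and (b), this is locally Lipschitz in $t$. For almost every $t$, its derivative in $t_\theta$ is given by the formula for $\Pi_\theta$ with $p_1(e^sy_i,e^tz_j;\theta)$ replaced by
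$$G(e^{s+t}y_iz_j,\theta)-p_1(e^tz_j,e^sy_i;\theta).$$
These two quantities are equal by balance and symmetry. Hence $\partial\Phi/\partial t_\theta=\Pi_\theta$ for almost every $t$.

Since $\Pi$ is locally bounded, the Lipschitz constants of both kinds of sections are locally uniform. So $\Phi$ is jointly locally Lipschitz. Since $\Pi$ is Borel, Fubini's theorem gives $\nabla_s\Phi=\nabla_t\Phi$ almost everywhere. Therefore $\Phi$ depends only on $s+t$, and $\Phi(s,0)=\Phi(0,s)$. This is (6) for $w=[e^s]$, and the general case follows by linearity.

Applying (6) with $w=g$, then $w=h$, then $w=f$, we obtain
$$V(fg,h)=V(f,gh)=V(fh,g)=V(h,fg).$$
By (5), the first and last terms sum to $W(fgh)$. ∎

**Lemma 5.** *Under the hypotheses of Lemma 4, $W\big((A-1)(B-1)(C-1)\big)\le0$ for all sources $A,B,C$.*

*Proof.* Let $R_A,R_B,R_C$ be the expected payments in the honest market with these three sources. They sum to $W(ABC)$. A party holding the draws from both $A$ and $B$ may submit them separately, so Condition 1 gives $R_A+R_B\le V(AB,C)$. Adding the three inequalities of this form,
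$$
2W(ABC)\le V(AB,C)+V(BC,A)+V(CA,B). \tag{7}
$$

Write $A=1+f$, $B=1+g$ and $C=1+h$. By (5) and Lemma 4,
$$
V(AB,C)=W(f)+W(g)+W(fg)+V(f,h)+V(g,h)+\tfrac12W(fgh).
$$
Add the three cyclic versions of this identity, and pair terms using $V(f,h)+V(h,f)=W(fh)$. The right side of (7) becomes
$$
2\big[W(f)+W(g)+W(h)+W(fg)+W(gh)+W(hf)\big]+\tfrac32W(fgh).
$$
This equals $2W(ABC)-\frac12W(fgh)$. Hence $W(fgh)\le0$. ∎

**Lemma 6.** *Suppose that $W$ is convex with subgradient $(\pi_\theta G(y,\theta))_\theta$ at every $y$, and that $W(fg)=0$ for all $f,g\in I$. Then $G=G_b$ for some $b\ge0$.*

*Proof.* In this proof we write $u_\theta$ for $u(\theta)$. Fix $f\in I$. The function $u\mapsto W([u]f)$ is homogeneous. It is also additive, because $[u+u']-[u]-[u']\in I$. It is therefore linear on $\mathcal P$.

*Smoothing.* Let $W^\varepsilon(u)=\int W(uz)\,\omega_\varepsilon(z)\,dz$, where $\omega_\varepsilon$ is a smooth probability density supported within distance $\varepsilon$ of $\mathbf 1$. Then $W^\varepsilon$ is smooth and homogeneous, and $W^\varepsilon([u]f)$ is again linear in $u$.

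Take $f=[\mathbf 1+\tau\xi]+[\mathbf 1-\tau\xi]-2[\mathbf 1]$ with $\xi\in\mathbb R^\Theta$, divide by $\tau^2$, and let $\tau\to0$. We find that $\sum_{\theta,\eta}\xi_\theta\xi_\eta u_\theta u_\eta\,\partial_\theta\partial_\eta W^\varepsilon(u)$ is linear in $u$ for every $\xi$. By polarization, there are constants $c^{\theta\eta}_\zeta=c^{\eta\theta}_\zeta$ such that
$$
\partial_\theta\partial_\eta W^\varepsilon(u)=\sum_\zeta c^{\theta\eta}_\zeta\,\frac{u_\zeta}{u_\theta u_\eta}.
$$

*Solving the equations.* For distinct $\theta,\eta,\zeta$, symmetry of third derivatives gives $c^{\theta\eta}_\zeta/(u_\theta u_\eta)=c^{\zeta\eta}_\theta/(u_\zeta u_\eta)$ for all $u$. Both constants must therefore vanish. Setting $\beta_{\theta\eta}=-c^{\theta\eta}_\theta$, we see that $W^\varepsilon$ has the same mixed second derivatives as
$$
\Psi_\beta(u)=\sum_{\theta\ne\eta}\beta_{\theta\eta}\,u_\theta\log\frac{u_\theta}{u_\eta}.
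$$
The Hessian of a homogeneous function of degree one annihilates $u$, so the diagonal entries also agree. Thus $W^\varepsilon$ is $\Psi_\beta$ plus a linear function. Functions of this form make up a finite-dimensional space, which is closed under pointwise limits. Letting $\varepsilon\to0$ shows that $W$ has this form too.

*Signs.* The second derivative of $W$ at $u$ in the direction $(u_\theta\xi_\theta)_\theta$ is $\sum_{\theta\ne\eta}\beta_{\theta\eta}u_\theta(\xi_\theta-\xi_\eta)^2$, and this is nonnegative by convexity. Fix $\theta\neq\eta$, take $\xi$ to be the unit vector $e_\eta$, and let $u$ tend to $e_\theta$. This gives $\beta_{\theta\eta}\ge0$.

Finally, $W$ is differentiable, so $\pi_\theta G(u,\theta)=\partial_\theta W(u)$. Since $G(\mathbf 1,\theta)=0$,
$$
\pi_\theta G(u,\theta)=\partial_\theta\Psi_\beta(u)-\partial_\theta\Psi_\beta(\mathbf 1)=\sum_{\eta\ne\theta}\Big[\beta_{\theta\eta}\log\frac{u_\theta}{u_\eta}+\beta_{\eta\theta}\Big(1-\frac{u_\eta}{u_\theta}\Big)\Big].
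$$
This is (2) with $b(\theta,\eta)=\beta_{\theta\eta}/(\pi_\theta\pi_\eta)$. ∎

**Proof of Theorem 3.** (a) Define
$$c(A,B)=W\big((A-1)(B-1)\big)=U(AB)-U(A)-U(B).$$
Since $BC-1=(B-1)+(C-1)+(B-1)(C-1)$, Lemma 5 gives $c(A,BC)\le c(A,B)+c(A,C)$. Hence $c(A,B^k)\le k\,c(A,B)$. Lemma 3(c) gives $c(A,B^k)\ge-U(A)$. Therefore $c(A,B)\ge-U(A)/k$ for every $k$, and so $c(A,B)\ge0$.

(b) Now $c\equiv0$. Since the elements $A-1$ span $I$, we have $W(fg)=0$ for all $f,g\in I$. Lemma 6 gives $G=G_b$.

It remains to find the expected payments. Let $A=1+f$ and $B=1+g$ be sources. By Lemma 4, $V(f,\cdot)$ vanishes on products of two elements of $I$. The element $B^k-1-kg$ is such a product, so (5) and Lemma 3(b) give
$$0\le V(A,B^k)=U(A)+kV(f,g)\quad\text{for all }k.$$
Thus $V(f,g)\ge0$, and likewise $V(g,f)\ge0$. These two numbers sum to $W(fg)=0$, so both vanish and $V(A,B)=U(A)$.

Consider $n\ge2$ honest parties with sources $A_i$ and expected payments $R_i$. Put $B=\prod_{j\ne i}A_j$. A single party with source $B$ could submit its $n-1$ components separately, so $\sum_{j\ne i}R_j\le V(B,A_i)=U(B)$. Since $\sum_jR_j=U(A_i)+U(B)$, we get $R_i\ge U(A_i)$. Summing over $i$ forces equality. The case $n=1$ is balance. ∎

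**Proof of Corollary 1.** Theorem 3(a) gives $U(A^k)\ge kU(A)\ge0$, so $U\equiv0$. For small $\varepsilon>0$, the element $[\varepsilon y]+[\mathbf 1-\varepsilon y]$ is a source. Since $W\ge0$, it follows that $W(y)=0$ for every $y$. All subgradients of $W$ then vanish, and Lemma 3(a) gives $G\equiv0$. ∎

**Proof of Theorem 4.** Sufficiency is Theorem 1. For necessity, suppose that the Shapley rule is robust. Lemma 3 applies, since it needs no regularity. For $f=\sum_ic_i[z_i]\in I$, define
$$
M_f(y,\theta)=\sum_ic_i\,z_i(\theta)\,G(yz_i,\theta).
$$
We show that $M_f$ does not depend on $y$.

*An attack with two identities.* First let $f=B-1$ for a source $B$, and write $M=M_f$. Then $M(y,\theta)$ is the expected marginal contribution of $B$ to the dataset $y$. Against the single submission $y$, an honest party with source $B$ expects
$$\tfrac12M(\mathbf 1,\theta)+\tfrac12M(y,\theta).$$
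Against the two submissions $u$ and $y/u$, it expects
$$\tfrac13M(\mathbf 1,\theta)+\tfrac16M(u,\theta)+\tfrac16M(y/u,\theta)+\tfrac13M(y,\theta).$$
The total payment is the same in both cases, so Condition 1 implies
$$
\sum_\theta\pi_\theta y(\theta)\big[M(u,\theta)-M(\mathbf 1,\theta)+M(y/u,\theta)-M(y,\theta)\big]\ge0. \tag{8}
$$

*A first-order estimate.* Let $F$ be convex and homogeneous on $\mathcal P$, with a chosen subgradient $\sigma(y)$ at each $y$. Then $F(y)=\langle\sigma(y),y\rangle$. As $y'\to y$,
$$
0\le\langle\sigma(y)-\sigma(y'),y\rangle=F(y)-F(y')+\langle\sigma(y'),y'-y\rangle\le F(y)-2F(y')+F(2y'-y)=o(|y'-y|).
$$
The last step uses the expansion $F(y+d)=F(y)+F'(y;d)+o(|d|)$, which holds for every finite convex function. The directional derivative $F'(y;d)$ is positively homogeneous in $d$.

Apply the estimate to $W$, with subgradient $\pi_\theta G$, and to $y\mapsto W([y]B)$, with subgradient $\pi_\theta(G+M)$. Subtracting the two results gives, for each fixed $y$,
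$$
\sum_\theta\pi_\theta y(\theta)\big[M(y',\theta)-M(y,\theta)\big]=o(|y'-y|). \tag{9}
$$

*The derivative of $M$ vanishes.* Put $\delta_\theta(u)=M(u,\theta)-M(\mathbf 1,\theta)$, and let $u\to\mathbf 1$. By (8), and by (9) with $y'=y/u$, each fixed $y$ satisfies
$$\sum_\theta\pi_\theta y(\theta)\delta_\theta(u)\ge-o(|u-\mathbf 1|).$$
By (9) at $y=\mathbf 1$, we also have $\sum_\theta\pi_\theta\delta_\theta(u)=o(|u-\mathbf 1|)$. Taking $y=\mathbf 1\pm\frac12e_\theta$ shows that $\delta_\theta(u)=o(|u-\mathbf 1|)$.

Thus $M_f(\cdot,\theta)$ has derivative zero at $\mathbf 1$. By linearity in $f$, this holds for every $f\in I$. Now
$$y(\theta)\,M_f(yu,\theta)=M_{[y]f}(u,\theta),$$
and $[y]f\in I$. So $M_f(\cdot,\theta)$ has derivative zero at every $y$, and it is constant on the convex set $\mathcal P$.

It follows that $W([y]f)=\sum_\theta\pi_\theta y(\theta)M_f(\mathbf 1,\theta)$ is linear in $y$. Hence $W(gf)=0$ for all $f,g\in I$, and Lemma 6 gives $G=G_b$. ∎
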